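# Trading Biased Meta Gradients for Forward Gradients in Bi-level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-limited bi-level optimization has two sources of gradient information. Truncated and Hessian-free estimators are cheap but biased, while forward gradient unrolling is exact along only a fraction $\rho$ of the directions in each round. Current practice runs one after the other. We determine how the two should be combined. Suppose the cheap estimator is within an angle $\alpha<\pi/2$ of the meta gradient, and the meta objective is quadratic with condition number $\kappa$. We show that in high dimension the deterministic round complexity is
$$
\tilde\Theta\Big(\min\big\{\rho^{-\alpha/\pi}\sqrt\kappa,\ \kappa^{\pi/(2\pi-2\alpha)}\big\}\Big).
$$
The angle thus becomes the exponent of the forward gradient's dimension penalty. The best earlier exponent known to us is $1/2$ at every fixed positive angle. Our method stores polylogarithmically many vectors. It attains the same rate near any nondegenerate minimizer of a $C^2$ objective, and it extends to estimators whose bias displaces the optimum. On all smooth strongly convex objectives it attains every exponent above $1/4+\alpha/(2\pi)$, which again improves on $1/2$. We also prove that deterministic two-phase schedules are polynomially suboptimal.

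## 1 Introduction

Unrolled bi-level optimization tunes a meta parameter $\phi\in\mathbb R^N$ through $T$ steps of an inner training procedure:
$$
\min_\phi\ h(\phi):=f(\theta_T(\phi),\phi),\qquad \theta_t(\phi)=\Omega_t(\theta_{t-1}(\phi),\phi).\tag{1}
$$
At large scale, storing the trajectory or the Jacobian of $\theta_T$ is too expensive. Truncated unrolling [2] and Hessian-free methods [3] avoid this cost and accept a bias. The method (FG)²U of Shen et al. [1] propagates $b$ tangent vectors and obtains $b$ exact directional derivatives. Its guarantee is slower than that of gradient descent by a factor of order $1/\rho$, where $\rho=b/N$.

Shen et al. therefore recommend a two-phase paradigm: first use a biased estimator, then switch to forward gradients. They leave the efficiency of (FG)²U as a direction for future work. This raises a basic question. How much exact information can a biased estimator replace, and how should the two be scheduled?

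In this paper, we give an answer that is sharp for quadratic objectives, up to logarithmic factors. Let $E$ be the number of exact directional derivatives divided by $N$, and let $Q\ge E\ge1$ be the number of cheap evaluations. At accuracy $\varepsilon$, suppressing logarithms, the two budgets trade along the curve
$$
Q^{1-\alpha/\pi}\,E^{\alpha/\pi}\approx\sqrt\kappa .
$$
We call the method that attains this curve **A**lternating **F**ractional **M**omentum (AFM). Table 1 compares it with earlier approaches.

| Method | Objectives | Rounds |
|---|---|---|
| (FG)²U [1] | strongly convex | $\rho^{-1}\kappa$ |
| Accelerated random search [4] | strongly convex | $\rho^{-1}\sqrt\kappa$ |
| Prior-guided accelerated search [5] | strongly convex | $\rho^{-1/2}\sqrt\kappa$ |
| **AFM** (Theorem 3.4) | strongly convex | $\rho^{-1/4-\alpha/(2\pi)-o(1)}\sqrt\kappa$ |
| **AFM** (Theorem 3.3) | quadratic, or local $C^2$ | $\rho^{-\alpha/\pi}\sqrt\kappa$ |
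| **Lower bound** (Theorem 3.5a) | quadratic | $\rho^{-\alpha/\pi}\sqrt\kappa$ |
| **Two-phase lower bound** (Theorem 3.5b) | quadratic | $\min\{\rho^{-1}\sqrt\kappa,\ \kappa^{\pi/(2\pi-2\alpha)}\}$ |

*Table 1. Rounds at a fixed angle $\alpha$ when $1/\rho\le\kappa^{\pi/(2\pi-2\alpha)}$, omitting logarithms. The lower bounds concern deterministic algorithms.*

Section 2 describes the two sources of information. Section 3 presents AFM, its convergence and its optimality. Appendix A lists the algorithm, Appendix B discusses related work, and Appendix C contains the proofs.

## 2 Background

**Forward Gradient Unrolling.** Differentiating (1) along a direction $v$ gives $\langle\nabla h(\phi),v\rangle$ with memory independent of $T$ [1]. We call this number a *probe*. Coordinate probes recover a full meta gradient in $\lceil1/\rho\rceil$ batches of size $b$.

**Cheap Estimators.** Let $G(\phi)$ denote a biased meta gradient. Such estimators are commonly justified by showing that they give descent directions [2]. For example, take the inner objective $\ell(\theta)+\frac12|\theta-\phi|^2$ of proximal meta learning [6], solved exactly, with Hessian $H\succ0$ and $f=f(\theta)$. The meta gradient is $H^{-1}\nabla f$, and the Hessian-free estimate is $\nabla f$. By the Kantorovich inequality, their angle is at most $\arcsin\frac{\kappa_H-1}{\kappa_H+1}$, where $\kappa_H$ is the condition number of $H$.

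**Weakness (Two Phases): Each Source Works Alone.** In the first phase, the bias limits the momentum that can safely be used. In the second, every step pays the factor $1/\rho$. Prior-guided search [5] uses both sources in each step, but the variance of its unbiased correction still costs $\rho^{-1/2}$.

**Oracle Model.** In one *round*, an algorithm chooses $\phi$ and receives $h(\phi)$, $G(\phi)$ and $b$ adaptively chosen probes at $\phi$. We assume $2\le b\le N/2$. Unless stated otherwise, $h$ is $L$-smooth and $\mu$-strongly convex, with minimizer $\phi^*$ and $\kappa=L/\mu$. Given $\varepsilon\le1/2$, the goal is a point with
$$
|\phi-\phi^*|\le\varepsilon|\phi_0-\phi^*|.
$$

## 3 AFM: Alternating Fractional Momentum

Rescale $h$ and $G$ so that $L=1$. We call a pair $(a,y)$ a *$\lambda$-certificate at $x$* if
$$
h(y)\le h(a)+\langle\nabla h(a),x-a\rangle-\lambda|\nabla h(a)|^2.\tag{2}
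$$
A proximal step of size $\lambda$ gives such a pair with $a=y$. Following Monteiro and Svaiter [7], an accelerated outer loop needs only $\tilde O(1+\sqrt{\kappa/\lambda})$ certificates and the exact gradient at each point $a$.

The main task is to make $\lambda$ large using cheap information. AFM passes cheap estimates $\tilde g_t$ through a linear filter:
$$
x_t=x-u_t,\qquad u_t=\sum_{j=1}^tC_j\tilde g_{t-j},\qquad C(w):=\sum_{j\ge1}C_jw^j\approx\frac{\eta w}{(1-e^{-2/K}w)^p}.\tag{3}
$$
Here $p\in(1,2)$ interpolates between gradient descent and full momentum. In $\tilde O(K)$ rounds, the filter produces a certificate with $\lambda\approx K^p$. Its phase lag is about $p\pi/2$, and the bias can add a further $\alpha$. Keeping the total below $\pi$ leads to the critical order
$$
p_*:=2-2\alpha/\pi .
$$
Choosing $K\approx1/\rho$ balances the cost of a certificate against that of an exact gradient.

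### 3.1 Convergence

Fix a known $\alpha\in(0,\pi/2)$. We consider two descriptions of the bias.

**Assumption 3.1 (Aligned values).** Whenever $\nabla h(\phi)\ne0$, the vector $G(\phi)$ is nonzero and makes an angle of at most $\alpha$ with $\nabla h(\phi)$.

One probe then gives the orthogonal projection $\tilde g$ of $g=\nabla h(\phi)$ onto the span of $G(\phi)$. It satisfies
$$
|\tilde g-g|\le\sin\alpha\,|g|,\qquad \langle g,\tilde g\rangle=|\tilde g|^2\ge\cos^2\!\alpha\,|g|^2.\tag{4}
$$

**Assumption 3.2 (Aligned increments).** For all $\phi,\phi'$,
$$
\big|G(\phi)-G(\phi')-\nabla h(\phi)+\nabla h(\phi')\big|\le\sin\alpha\,|\nabla h(\phi)-\nabla h(\phi')|.
$$

The second assumption allows an arbitrary $G(\phi^*)$, so following $G$ may lead to the wrong point. Define
$$
m=\min\{1/\rho,\ \kappa^{1/p_*}\},\qquad \mathcal R=m^{\alpha/\pi}\sqrt\kappa=\min\{\rho^{-\alpha/\pi}\sqrt\kappa,\ \kappa^{1/p_*}\}.
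$$

**Theorem 3.3 (Sharp rate).** *Let $h$ be quadratic. AFM is deterministic and has the following guarantees, with constants depending only on $\alpha$.*

*(a) Under Assumption 3.1, it needs $O(\mathcal R\log^4(2m)\log(\kappa/\varepsilon))$ rounds.*

*(b) Under Assumption 3.2, it needs $O\big((\rho^{-\alpha/\pi}\sqrt\kappa+\rho^{-1})\log^4(1/\rho)\log(\kappa/\varepsilon)\big)$ rounds.*

*(c) Both bounds also hold for any $C^2$ objective with $\nabla h(\phi^*)=0$ and $\mu I\preceq\nabla^2h(\phi^*)\preceq LI$, provided $\phi_0$ is sufficiently close to $\phi^*$.*

**Theorem 3.4 (Global rate).** *Let $h$ be any smooth strongly convex function, and let Assumption 3.1 hold. For every $\nu\in(\frac14+\frac\alpha{2\pi},\frac12)$, AFM needs*
$$
O_{\alpha,\nu}\big(\min\{\rho^{-\nu}\sqrt\kappa,\ \kappa^{1/(2-2\nu)}\}\log(\kappa/\varepsilon)\big)\quad\text{rounds.}
$$

### 3.2 Optimality

We call an algorithm *two-phase* if it first uses $G$ with at most two probes per round, and later uses $b$ probes per round with no further evaluations of $G$. It may choose the switching time adaptively and retain all earlier information.

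**Theorem 3.5 (Lower bounds).** *There are absolute constants $c,c'>0$ with the following property. Let $\kappa\ge10^5$, $\varepsilon\le10^{-6}$ and $N\ge c'\kappa\log(1/\varepsilon)$. Consider quadratic objectives with $G=P\nabla h$, where $P$ is an unknown fixed matrix with $\|P-I\|\le\sin\alpha$.*

*(a) Every deterministic algorithm needs at least $c\,\mathcal R\log(1/\varepsilon)$ rounds in the worst case.*

*(b) Every deterministic two-phase algorithm needs at least $c\min\{\sqrt\kappa/\rho,\ \kappa^{1/p_*}\}\log(1/\varepsilon)$ rounds.*

*(c) If $G$ is only required to satisfy Assumption 3.2, every deterministic algorithm also needs at least $c/\rho$ rounds.*

The instances in (a) and (b) satisfy both assumptions, and the algorithm may use unlimited memory. Both bounds in Theorem 3.3 are therefore optimal up to logarithmic factors.

**Remark 3.6.** For $\alpha=\pi/3$ and $\rho=\kappa^{-1/4}$, the optimal complexity is $\tilde\Theta(\kappa^{7/12})$. Every deterministic two-phase algorithm needs $\Omega(\kappa^{3/4})$ rounds.

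### 3.3 Practical Considerations

**Memory.** The filter consists of $O(\log^2K)$ moving averages in Theorem 3.3 and $O(\log K)$ in Theorem 3.4. These are vectors in $\mathbb R^N$, and their number does not depend on $T$.

**Choice of $b$.** Consider the regime of Table 1. Reducing $b$ by a factor $s$ increases the number of rounds by $s^{\alpha/\pi}$, up to logarithms. The total number of probes falls by $s^{1-\alpha/\pi}$.

**Relation to Truncation.** The biased estimator in Theorem 3.5(a) can arise from truncated unrolling. Take $\theta_1=\phi$, $\theta_2=(P^{-\top}-I)\theta_1+\phi$ and $f(\theta)=h(P^\top\theta)$. The unrolled objective is $h$, and differentiating only the last step gives $P\nabla h$.

## 4 Conclusion

A cheap estimator with angular error $\alpha$ reduces the forward gradient penalty on quadratic objectives from $\rho^{-1}$ to $\rho^{-\alpha/\pi}$. No deterministic algorithm achieves a better exponent in the regime of Table 1. A single switch between the two sources does not achieve this rate, while repeated alternation does.

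**Limitations and future works.** The lower bounds apply to deterministic algorithms in the oracle model of Section 2. We have not proved them for randomized algorithms or for algorithms that inspect the inner dynamics. For general strongly convex objectives, a gap remains between the exponents $\alpha/\pi$ and $1/4+\alpha/(2\pi)$. Our constants are not optimized, and we report no experiments.

## A Algorithm

**Algorithm 1 (AFM).** Set $y=z=\phi_0$ and $\tau=\min\{1/2,\sqrt{\lambda\mu}\}$. Repeat the following steps and return $z$.

1. Set $x=(y+\tau z)/(1+\tau)$.
2. Compute a $\lambda$-certificate $(a,y^+)$ at $x$ with the filter (3), as specified in C.2 or C.3.
3. Compute $\nabla h(a)$ by coordinate probes.
4. Set $y\leftarrow y^+$ and $z\leftarrow(1-\tau)z+\tau a-(\tau/\mu)\nabla h(a)$.

When $\lambda\mu\ge2$, we instead iterate $x\leftarrow a$ and omit Step 3.

## B Extended Discussion

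**Combining Oracles.** Surrogate gradients guide random directions in [5, 8, 9]. The closest guarantee is that of [5]. At squared cosine $D$, its accelerated method has complexity of order
$$
\sqrt{\kappa\,\frac{D+(1-D)/\rho}{D+(1-D)\rho}},
$$
which is $\Theta(\sqrt{\kappa/\rho})$ for fixed $D\in(0,1)$. Our outer loop is a variant of [7]. Calling an expensive oracle only in an outer loop is also the principle of gradient sliding [10].

**Relative Gradient Errors.** Robustness to relative errors is studied in [11, 12, 13], where accelerated guarantees require an error that shrinks with $\kappa$. Conjugate gradients with a variable preconditioner can be as slow as steepest descent [14]. These works do not consider a second, exact oracle.

**Tools.** A fractional integrator with constant phase is Bode's ideal feedback loop [15]. Section C.3 uses a Zames–Falb multiplier [16], a tool brought to optimization in [11]. The lower bound combines Szegő's Markov inequality at a corner [17], Nesterov's quadratic chain [18] and a resisting oracle [19].

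## C Proofs of Theoretical Results

In C.1–C.3, we take $L=1$, and $K$ exceeds a sufficiently large constant. Implicit constants may depend on $\alpha$ and, in C.3, on $p$. We write $*$ for causal convolution and set
$$
r=e^{-1/K},\qquad q=r^2.
$$

We use one consequence of Parseval's identity repeatedly. Suppose a filter is analytic and bounded by $\Gamma$ on $|w|\le\sqrt\omega$. Then it has operator norm at most $\Gamma$ for the norm $(\sum_{t=0}^n\omega^t|X_t|^2)^{1/2}$, for every $n$.

### C.1 The Outer Loop and the Filter

**Lemma C.1.** *Algorithm 1 reaches accuracy $\varepsilon$ in $O((1+\sqrt{\kappa/\lambda})\log(\kappa/\varepsilon))$ iterations. Every $\lambda$-certificate also satisfies $|a-\phi^*|\le|x-\phi^*|/(\lambda\mu)$.*

*Proof.* Normalize $h(\phi^*)=0$. Put $g=\nabla h(a)$ and $l(\cdot)=h(a)+\langle g,\cdot-a\rangle$, so that $l\le h$. Expanding the update of $z$ and using convexity of the squared norm gives
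$$
\tfrac\mu2|z^+-\phi^*|^2\le(1-\tau)\tfrac\mu2|z-\phi^*|^2+\tau\big[\tfrac\mu2|a-\phi^*|^2-\langle g,a-\phi^*\rangle\big]-\tau(1-\tau)\langle g,z-a\rangle+\tfrac{\tau^2}{2\mu}|g|^2.
$$
By strong convexity, the bracket is at most $-h(a)\le-(1-\tau)h(a)$. Hence
$$
\tfrac\mu2|z^+-\phi^*|^2\le(1-\tau)\big[\tfrac\mu2|z-\phi^*|^2-\tau l(z)\big]+\tfrac\lambda2|g|^2.
$$
By (2) and the definition of $x$,
$$
(1-\tau^2)h(y^+)\le(1-\tau)[h(y)+\tau l(z)]-\tfrac34\lambda|g|^2.
$$
Adding these inequalities shows that $h(y)+\frac\mu2|z-\phi^*|^2$ contracts by $1/(1+\tau)$.

For the second claim, (2) and $l(\phi^*)\le h(y^+)$ give $\lambda|g|^2\le\langle g,x-\phi^*\rangle$. Now use $\mu|a-\phi^*|\le|g|$. ∎

**Lemma C.2.** *Let $p$ lie in a fixed compact subset of $(1,2)$, and let $0<\delta\le1/2$. There are $O(\delta^{-1}\log(K/\delta))$ pairs $c_i,t_i>0$ such that*
$$
C(w)=\frac{\eta w}{1-qw}\sum_i\frac{c_i}{1+t_i-qw}
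$$
*approximates $\eta w(1-qw)^{-p}$ with relative error at most $\delta$ on $|w|\le1/r$. Its coefficients are nonnegative, and $C(1)\asymp C(1/r)\asymp\eta K^p$.*

*Proof.* On this disc, $s=1-qw$ satisfies $\operatorname{Re}s\ge1/(2K)$ and $|s|\le2$. For $\beta=p-1$,
$$
s^{-\beta}=\frac{\sin\pi\beta}{\pi}\int_{\mathbb R}\frac{e^{(1-\beta)\xi}}{s+e^\xi}\,d\xi .
$$
The integrand has modulus at most $e^{(1-\beta)\xi}/\max\{|s|,e^\xi\}$, and its derivative is bounded by twice this quantity. This majorant has integral $O(|s|^{-\beta})$ and decays exponentially on both sides of $\log|s|$. A Riemann sum with mesh a small multiple of $\delta$, restricted to $|\xi|\le O(\log(K/\delta))$, therefore suffices. The remaining claims follow from the formula for $C$. ∎

The filter is implemented by $M_i\leftarrow(qM_i+\tilde g_t)/(1+t_i)$ and $u_{t+1}=qu_t+\eta\sum_ic_iM_i$, starting from zero.

### C.2 Proof of Theorem 3.3

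Choose
$$
\Delta=1/\log K,\quad p=p_*-\Delta,\quad\delta=\Delta/10,\quad\eta=\Delta^2/1000.
$$
Then $\lambda_0:=C(1)\asymp K^{p_*}/\log^2K$. Let $\Lambda$ be a sufficiently large constant times $\log K$, and put
$$
\omega=e^{1/(\Lambda K)},\qquad n=\lceil20\Lambda K\log K\rceil=O(K\log^2K).
$$
Let $\pi_t\propto\omega^t$ be probability weights on $\{0,\dots,n\}$. In this subsection, $\bar X=\sum\pi_tX_t$ and $\|X\|^2=\sum\pi_t|X_t|^2$. Finally, set $\sigma=\sin\alpha+K^{-5}$ and $\sigma'=(1+\sin\alpha)/2$.

**Lemma C.3.** *Let $0\preceq A\preceq I$ and $k\in\{0,g_0\}$. Suppose that*
$$
g_t=g_0-Au_t,\qquad u=C*(g+e),\qquad |e_t|\le\sigma|g_t-k|.
$$
*Then $|\bar u/\lambda_0-\bar g|\le\sigma'|\bar g-k|+|k|/K$.*

*Proof.* **Gain of the loop.** For $a\in[0,1]$ and $|w|\le1/r$, we claim that
$$
\Big|\frac{aC(w)}{1+aC(w)}\Big|\le\Gamma:=\frac1{\sin(\alpha+\Delta)}.\tag{5}
$$
This is immediate if $|aC|\le1/2$. Otherwise $|1-qw|^p\le4\eta$, so $|1-qw|\le\Delta/10$ and $|\arg w|\le\Delta/5$. It follows that
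$$
|\arg C|\le p\pi/2+2\Delta/5\le\pi-\alpha-\Delta.
$$
Thus $1/(aC)$ has distance at least $\sin(\alpha+\Delta)$ from $-1$, which proves (5). The filter $\mathcal T=(I+AC)^{-1}AC$ is therefore analytic on the disc and has norm at most $\Gamma$. Note that $1-\Gamma\sigma\gtrsim\Delta$.

**Fluctuations.** Put $S=\|g-k\|$, $s_g=\|g-\bar g\|$ and $s_e=\|e-\bar e\|$. The tails $\chi_t=\sum_{j>t}C_j$ satisfy $\chi_t\le r^tC(1/r)$. Hence
$$
\|\chi\|^2\lesssim\lambda_0^2K\omega^{-n}\le\lambda_0^2K^{-19}.
$$
Define $g^\circ$ by $g^\circ+\bar e=(I+\lambda_0A)^{-1}(g_0+\bar e)$. Substitution into the recursion gives
$$
g-g^\circ=-\mathcal T*(e-\bar e)+(I-\mathcal T)*\big(\chi A(g^\circ+\bar e)\big).
$$
Also $|g_0|\le|\bar g|+|\bar u|\lesssim(1+\lambda_0)(S+|k|)$, and $\lambda_0\lesssim K^2$. Since the mean is the best constant approximation,
$$
s_g\le\|g-g^\circ\|\le\Gamma s_e+O(K^{-5})(S+|k|).\tag{6}
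$$

**Mean error.** We have $s_e\le\sigma S$ and $S^2=|\bar g-k|^2+s_g^2$. By (6),
$$
\Delta S^2\lesssim|\bar g-k|^2+K^{-5}|k|^2.\tag{7}
$$
Using (6) again, together with $\Gamma\sigma\le1$,
$$
|\bar e|^2=\|e\|^2-s_e^2\le\sigma^2|\bar g-k|^2+\sigma^2s_g^2-s_e^2\le\sigma^2|\bar g-k|^2+O(K^{-5})(S^2+|k|^2).\tag{8}
$$

**Mean displacement.** Let $z=g+e-\bar g-\bar e$, so that $\bar z=0$ and $\|z\|\le2S$. Then $u=C*z+(\lambda_0-\chi)(\bar g+\bar e)$. Because $\bar z=0$,
$$
\overline{C*z}=\sum_s\pi_sz_s\sum_{j\le n-s}C_j\omega^j=-\sum_s\pi_sz_s\sum_{j>n-s}C_j\omega^j.
$$
The last inner sum is $O(\lambda_0e^{-(n-s)/(2K)})$, and $\pi_s\lesssim1/(\Lambda K)$. Cauchy–Schwarz gives $|\overline{C*z}|\lesssim\lambda_0S/\sqrt\Lambda$. Combining this with (7) and (8),
$$
|\bar u/\lambda_0-\bar g|\le\big(\sigma+O((\Lambda\Delta)^{-1/2}+K^{-2})\big)|\bar g-k|+O(K^{-2})|k|.
$$
The claim follows when $\Lambda\Delta$ and $K$ are large enough. ∎

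*Proof of (a).* Run (3) with the estimates (4), and put $y=x-\bar u$. Since $h$ is quadratic, $\nabla h(y)=\bar g$. Lemma C.3 with $k=0$ gives
$$
|(x-y)/\lambda_0-\nabla h(y)|\le\sigma'|\nabla h(y)|.\tag{9}
$$
So $(y,y)$ is a $(1-\sigma')\lambda_0$-certificate.

If $1/\rho\le\kappa^{1/p_*}$, take $K\asymp1/\rho$. Lemma C.1 gives $O(\sqrt\kappa K^{-p_*/2}\log K\log(\kappa/\varepsilon))$ iterations of $O(K\log^2K)$ rounds each. The bound follows from $1-p_*/2=\alpha/\pi$.

Otherwise take $K\asymp(\kappa\log^2(2\kappa))^{1/p_*}$, with a constant large enough that $\lambda\mu\ge2$. Each certificate halves the distance to $\phi^*$ and costs $O(\kappa^{1/p_*}\log^4(2\kappa))$ rounds.

*Proof of (b).* Take $K\asymp1/\rho$ and $A=\nabla^2h$. We refine a displacement $d$, starting from zero. Compute the residual $g_0=\nabla h(x-d)-d/\lambda_0$ exactly, and run the filter on
$$
\tilde g_t=g_0+G(x-u_t)-G(x).
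$$
By Assumption 3.2, Lemma C.3 applies with $k=g_0$. For $W=(A+I/\lambda_0)\bar u$, we have $|A\bar u|\le|W|$, so
$$
|W-g_0|\le\sigma'|W|+|g_0|/K.
$$
Choose $g'$ with $|g'-g_0|\le|g_0|/K$ and $|W-g'|\le\sigma'|W|$. Expanding the square shows that $|g'-(1-\sigma'^2)W|\le\sigma'|g'|$. The update $d\leftarrow d+(1-\sigma'^2)\bar u$ therefore contracts the residual by $\sigma'+2/K<1$.

After $O(\log K)$ refinements, $|g_0|\le|\nabla h(x)|/(3+3\lambda_0)$. For $y=x-d$, smoothness gives
$$
|\nabla h(x)|\le|\nabla h(y)|+|d|\le(1+\lambda_0)|\nabla h(y)|+\lambda_0|g_0|.
$$
Thus $|g_0|\le|\nabla h(y)|/2$, and $(y,y)$ is a $\lambda_0/2$-certificate. It costs $O(K\log^3K)$ rounds, and Lemma C.1 gives the bound.

*Proof of (c).* Run the method with parameters $\mu/2$ and $2L$, and let $A=\nabla^2h(\phi^*)$. On a shrinking ball around $\phi^*$,
$$
|\nabla h(x)-\nabla h(x')-A(x-x')|\le o(1)\,|A(x-x')|.
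$$
In (a), apply Lemma C.3 with $g_t=A(x_t-\phi^*)$. In (b), apply it as before. For a sufficiently small ball, the margin $K^{-5}$ in $\sigma$ absorbs the additional error. Inequality (9) and the residual contraction persist with slightly larger constants below one.

Each certificate takes a fixed number of steps, so its queries stay within a fixed multiple of $|x-\phi^*|$ from $\phi^*$. The potential in Lemma C.1 keeps $|x-\phi^*|=O(\sqrt\kappa\,|\phi_0-\phi^*|)$. All queries therefore remain in the ball if $\phi_0$ is close enough. ∎

### C.3 Proof of Theorem 3.4

Fix $p=1+\beta$ with $0<\beta<\frac12-\frac\alpha\pi$. Put
$$
\sigma=\sin\alpha,\qquad\vartheta=\cos^2\alpha,\qquad\delta=(\cos\pi\beta-\sigma)/4>0,
$$
and let $\eta$ be a sufficiently small constant. In this subsection, $\|X\|_n^2=\sum_{t=0}^nq^{-t}|X_t|^2$.

Write $(1-w)^\beta=1-\sum_{j\ge1}a_jw^j$. The $a_j$ are positive and decreasing, and
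$$
0<1-\sum_{i\le j}a_i=\prod_{i=1}^j(1-\beta/i)\le(j+1)^{-\beta}.
$$
For sequences $g,v$, let $d_t=v_t-qv_{t-1}$ with $v_{-1}=0$, and define
$$
\mathcal Q_n(g,v)=\sum_{t=0}^nq^{-t}\Big\langle g_t,\ d_t-\sum_{j=1}^{n-t}a_jd_{t+j}\Big\rangle.
$$
The filter bounds this form from below, and convexity bounds it from above.

**Lemma C.4.** *If $v=\vartheta g+C*(g+e)$ and $\|e\|_n\le\sigma\|g\|_n+\xi$ with $\xi\ge0$, then*
$$
\mathcal Q_n(g,v)\ge\frac\eta r\Big(\frac\delta2\|g\|_n^2-\frac{2\xi^2}\delta\Big).
$$

*Proof.* Put $\hat X_t=r^{-t}X_t$ and $B(w)=(1-rw)^\beta$. Then $\mathcal Q_n=\sum_{t\le n}\langle(B*\hat g)_t,\hat d_t\rangle$.

Beyond time $n$, extend $\hat g$ so that $B*\hat g$ vanishes, and extend $\hat e$ by zero. Both are square summable because $1/B$ is bounded and analytic on the closed unit disc. Extend $v$ by its defining formula. The sum for $\mathcal Q_n$ may now run over all $t$, and $\|\hat e\|_2\le\sigma\|\hat g\|_2+\xi$.

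For $|w|=1$, set $M=\overline{B(w)}(1-rw)$, $Z=M\,C(w/r)$ and $\eta'=\eta/r$. Then
$$
\operatorname{Re}M\ge\sin(\pi\beta/2)\,|1-rw|^p.
$$
Moreover, $Z$ is within $\delta\eta'$ of $\eta'w\overline{B(w)}/B(w)$. The latter has modulus $\eta'$ and argument at most $|\arg w|+\pi\beta$ in absolute value.

If $|\arg w|\le\delta$, it follows that $\operatorname{Re}Z\ge\eta'(\sigma+2\delta)$. Otherwise $|1-rw|\ge\delta/2$, and $\vartheta\operatorname{Re}M\ge4\eta'$ for small $\eta$. In both cases,
$$
\operatorname{Re}(\vartheta M+Z)\ge\eta'(\sigma+2\delta),\qquad|Z|\le\eta'(1+\delta).
$$
Parseval's identity gives $\mathcal Q_n\ge\eta'(\delta\|\hat g\|_2^2-2\xi\|\hat g\|_2)$. Young's inequality and $\|\hat g\|_2\ge\|g\|_n$ finish the proof. ∎

**Lemma C.5.** *Suppose $H_t,\varsigma_t\ge0$ and, for all $s,t\le n$,*
$$
\langle g_t,v_t-v_s\rangle\le H_s-H_t,\qquad\langle g_t,v_t\rangle\le\varsigma_t-H_t.\tag{10}
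$$
*Then $\mathcal Q_n(g,v)\le\varsigma_0+\frac2K\sum_{t=1}^n(n-t+1)^{-\beta}q^{-t}\varsigma_t$.*

*Proof.* Write $\mathcal Q_n=\sum_{t,s}q^{-t}D_{ts}\langle g_t,v_s\rangle$. The off-diagonal entries of $D$ are nonpositive because $a_j$ decreases. The row sums $D_t$ satisfy $0\le D_0\le1$, and for $t\ge1$,
$$
D_t=(1-q)\Big(1-\sum_{j\le n-t}a_j\Big)\in\Big[0,\tfrac2K(n-t+1)^{-\beta}\Big].
$$
Put $b_s=q^{-s}(1-\sum_{j\le s}a_jq^j)$. The weighted column sum $\sum_tq^{-t}D_{ts}$ equals $b_s-qb_{s+1}\ge0$ for $s<n$, and $b_n>0$ for $s=n$. By (10),
$$
\sum_sD_{ts}\langle g_t,v_s\rangle=\sum_{s\ne t}(-D_{ts})\langle g_t,v_t-v_s\rangle+D_t\langle g_t,v_t\rangle\le D_t\varsigma_t-\sum_sD_{ts}H_s.
$$
Multiply by $q^{-t}$ and sum over $t$. ∎

**Lemma C.6.** *Let $h$ be convex and 1-smooth, and let Assumption 3.1 hold. A $\lambda$-certificate with $\lambda\asymp K^p$ can be found in $O(K\log K)$ rounds with two probes per round.*

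*Proof.* Run (3) with the estimates (4) up to time $\bar n=\lceil10K\log K\rceil$, and write $g_t=\nabla h(x_t)$. Let
$$
h_{\min}=\min_s\big[h(x_s)-\tfrac12|\tilde g_s|^2\big],
$$
and set $y=x_s-\tilde g_s$ at a minimizing index. By (4), $h(y)\le h_{\min}$. For $\lambda=cK^p$ with small $c$, consider the test
$$
h_{\min}\le h(x_t)+\langle g_t,u_t\rangle-(\lambda/\vartheta)|\tilde g_t|^2.\tag{11}
$$
Its right side needs one more probe, and we store only the iterate that maximizes it. If the test holds, $(x_t,y)$ is a certificate. Suppose that it fails for every $t$. Then $g_0\ne0$.

We use the standard inequality [18, Theorem 2.1.5]
$$
h(x_s)\ge h(x_t)+\langle g_t,x_s-x_t\rangle+\tfrac12|g_s-g_t|^2.
$$
Since $\vartheta\le1$, it gives the first part of (10) for $v=u+\vartheta g$ and $H_t=h(x_t)-\frac\vartheta2|g_t|^2-h_{\min}\ge0$. Failure of (11) gives the second part with $\varsigma_t=(\lambda/\vartheta+1)|g_t|^2$. Put $E_n=\|g\|_n^2$. Lemmas C.4 and C.5 yield, for all $n\le\bar n$,
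$$
E_n\lesssim(\lambda+1)\Big[E_0+\frac1K\sum_{t=1}^n(n-t+1)^{-\beta}(E_t-E_{t-1})\Big].\tag{12}
$$

We also need an a priori bound. Apply the same lemmas to $h'=h-h(x)-\langle g_0,\cdot-x\rangle$, which is minimized at $x$. Its gradients are $g'=g-g_0$, and the errors become $e+g_0$, where $e=\tilde g-g$. Condition (10) holds with $H_t=h'(x_t)-\frac\vartheta2|g_t'|^2$ and $\varsigma_t=0$. Lemma C.4 applies with $\xi^2\lesssim Kq^{-n}E_0$. Therefore
$$
E_n\lesssim Kq^{-n}E_0.\tag{13}
$$

Choose $n\le\bar n$ to minimize $\log E_n-6n/K$. By (13), $\log(E_{\bar n}/E_0)\le3\bar n/K$. Since $E_n\ge E_0$, this forces $n\ge\bar n/2$. Minimality also gives
$$
E_n-E_{n-j}\le\min\{1,6j/K\}E_n\qquad(0\le j\le n).
$$
Grouping the terms dyadically, the sum in (12) is at most a constant times
$$
\sum_{i\ge0}2^{-i\beta}\min\{1,2^i/K\}E_n\lesssim K^{-\beta}E_n.
$$
For small $c$ and large $K$, this contribution is absorbed on the left of (12). Thus $E_n\lesssim K^pE_0$. Since $\|u\|_n\lesssim K^p\|g\|_n$,
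$$
|g_0|\le|g_n|+|u_n|\lesssim K^{3p/2}e^{-n/K}|g_0|\le K^{-2}|g_0|.
$$
This is a contradiction for large $K$. ∎

To finish Theorem 3.4, choose $p$ with $2-2\nu<p<\frac32-\frac\alpha\pi$. If $\rho^{-(2-2\nu)}\le\kappa$, take $K^p\asymp\rho^{-(2-2\nu)}$. Then $K\log K=O(1/\rho)$, and Lemma C.1 gives $O(\rho^{-\nu}\sqrt\kappa\log(\kappa/\varepsilon))$ rounds. Otherwise take $K^p\asymp\kappa$ with $\lambda\mu\ge2$. Each halving of the distance then costs $O(\kappa^{1/(2-2\nu)})$ rounds. ∎

### C.4 Proof of Theorem 3.5

We first construct a link whose far end stays hidden during $K$ biased evaluations. Regard $\mathbb C^d$ as a real space with $\langle w,u\rangle=\operatorname{Re}\sum_j\overline{w_j}u_j$.

**Lemma C.7.** *Let $0\le\alpha<\pi/2$, $p=2-2\alpha/\pi$, $K\in\mathbb N$ and $0<\gamma\le K^{-p}/900$. There are $d\le K+2$, a real diagonal matrix $\gamma I\preceq A\preceq I$, and unit vectors $u,w\in\mathbb C^d$ such that*
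$$
\langle w,Au\rangle=\gamma,\qquad\langle w,A(e^{i\alpha}A)^ku\rangle=0\quad(1\le k\le K).\tag{14}
$$

*Proof.* Let $Q(z)=z\sum_{k=0}^Kc_kz^k$ have real coefficients, with $\max_{0\le a\le1}|Q(ae^{i\alpha})|=1$. The same bound holds on the conjugate segment. Bernstein's growth lemma states that a polynomial of degree at most $D$, bounded by one on $[0,1]$, is bounded by $(2a-1+2\sqrt{a^2-a})^D\le(4a)^D$ at $a\ge1$. We apply it on both rays with $D=K+1$.

The rays divide the plane into sectors of opening $\pi/\theta$, where $\theta\ge1/p\ge1/2$. Map each sector to a half-plane by a rotation and the power $\theta$. The subharmonic function $\log|Q|$ has logarithmic growth, so it is bounded by the Poisson integral of the boundary majorant $D\log(4t^2)\mathbf 1_{|t|>1}$. For $|z|^{1/p}\le1/2$, this gives
$$
\log|Q(z)|\le\frac{8D}\pi|z|^{1/p}\int_1^\infty\frac{\log(4t^2)}{t^2}\,dt\le9D|z|^{1/p}.
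$$
Hence $|Q|\le e$ on $|z|\le(9D)^{-p}$. By the Schwarz lemma, $|Q(z)|\le e(9D)^p|z|\le|z|/\gamma$ there. It follows that $\gamma|c_0|\le1$ and that the maximum on the segment is attained at some $a\ge\gamma$.

Now consider the convex hull in $\mathbb R^{K+1}$ of the vectors
$$
\big(\operatorname{Re}[\zeta a(e^{i\alpha}a)^k]\big)_{k=0}^K,\qquad a\in[\gamma,1],\quad|\zeta|=1.
$$
Its support function at $(c_k)$ is $\max_{\gamma\le a\le1}|Q(ae^{i\alpha})|\ge\gamma|c_0|$. The hull therefore contains $(\gamma,0,\dots,0)$. By Carathéodory's theorem, this point is a convex combination of at most $K+2$ of the vectors, with parameters $(a_j,\zeta_j)$ and weights $m_j$. Take $A=\operatorname{diag}(a_j)$, $u_j=\sqrt{m_j}$ and $w_j=\overline{\zeta_j}\sqrt{m_j}$. ∎

**The chain.** Let $\mu_0=81/\kappa\le\gamma$, and define $\varrho\in(0,1)$ by $\varrho+1/\varrho=2+\mu_0/\gamma$. Then
$$
0.9\sqrt{\mu_0/\gamma}\le\log(1/\varrho)\le\sqrt{\mu_0/\gamma}.
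$$
Link $j\le n$ has variables $y_j\in\mathbb C^d$ and $s_j\in\mathbb R$. Fix $s_0=1$, put $r_j=y_j-s_{j-1}u-s_jw$, and define
$$
F=\frac12\sum_{j=1}^n\Big[\langle r_j,Ar_j\rangle+\gamma(s_{j-1}-s_j)^2+\mu_0s_j^2\Big]+\frac\gamma2(1-\varrho)s_n^2.
$$
In the variables $(s,r)$, the Hessian lies between $\mu_0I$ and $I$. The linear part of this change of variables and its inverse both have norm at most 3. Hence $(\mu_0/9)I\preceq\nabla^2F\preceq9I$, and the condition number is at most $\kappa$.

The minimizer $\xi^*$ has $r_j=0$ and $s_j=\varrho^j$, so $|\xi^*|^2\le5/(1-\varrho^2)$. Take $n=J+\lceil\sqrt{\gamma/\mu_0}\rceil$. Every $\xi$ with $s_j=0$ for all $j>J$ then satisfies
$$
|\xi-\xi^*|\ge\Big(\sum_{j=J+1}^n\varrho^{2j}\Big)^{1/2}\ge\tfrac14\varrho^{J+1}|\xi^*|.\tag{15}
$$

Let $P_0$ multiply each $y_j$ by $e^{i\alpha}\cos\alpha$ and fix each $s_j$. Then $\|P_0-I\|\le\sin\alpha$. Let $S_{j,k}$ be the subspace in which the links before $j$ are arbitrary,
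$$
y_j\in\operatorname{span}_{\mathbb R}\{(e^{i\alpha}A)^lu:1\le l\le k\},
$$
and all remaining variables vanish. On this subspace, (14) gives, for $k\le K$,
$$
\partial_{y_j}F=A(y_j-s_{j-1}u),\qquad\partial_{s_j}F=-\langle w,Ay_j\rangle+s_{j-1}(\langle w,Au\rangle-\gamma)=0.
$$
The derivatives in later links also vanish. Therefore
$$
\xi\in S_{j,k}\quad\Longrightarrow\quad P_0\nabla F(\xi)\in S_{j,k+1},\qquad\nabla F(\xi)\in S_{j+1,0}.\tag{16}
$$

**The resisting oracle.** Take $\phi_0=0$. The final instance will be
$$
h(\phi)=F(U^\top\phi)+\tfrac12|\phi-UU^\top\phi|^2,\qquad P=UP_0U^\top+I-UU^\top,
$$
where the isometry $U$ is constructed gradually. The adversary stores all query points and the probe directions used during the current link. Each new column of $U$ is chosen orthogonal to these vectors and to the existing columns.

Suppose $U$ is defined on $S_{j,k}$ when $\phi$ is queried. Then $\xi=U^\top\phi\in S_{j,k}$, and later extensions do not change $\xi$. The adversary extends $U$ to $S_{j,k+1}$. By (16), this determines $h(\phi)$ and $P\nabla h(\phi)$.

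It answers probes as if $\nabla F(\xi)$ were its orthogonal projection onto $S_{j,k+1}$. These answers are correct for the final instance. Indeed, the omitted component belongs to link $j$, and it will be embedded orthogonally to those probes.

After $K$ rounds, the adversary embeds the rest of link $j$, discards the stored probes, and starts the next link. The output is treated as one more query point before $U$ is completed. For $R$ rounds, all extensions are possible if
$$
N\ge n(2K+5)+R+1+Kb.\tag{17}
$$

*Proof of (a).* Choose
$$
K=\Big\lfloor\min\big\{1/(2\rho),\ (\kappa/72900)^{1/p_*}\big\}\Big\rfloor\asymp m,\qquad\gamma=K^{-p_*}/900\ge\mu_0.
$$
Suppose $R\le\frac15K\sqrt{\gamma/\mu_0}\log(1/\varepsilon)$, and let $J=\lceil R/K\rceil$. We have $Kb\le N/2$, and the other terms in (17) total $O(\kappa\log(1/\varepsilon))$. So the construction is possible.

The output has $s_j=0$ for $j>J$. By (15), its relative error is at least $\frac14e^{-2}\varepsilon^{1/5}>\varepsilon$. Finally,
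$$
K\sqrt{\gamma/\mu_0}\asymp K^{\alpha/\pi}\sqrt\kappa\asymp\mathcal R.
$$

*Proof of (b).* Set $\gamma=\mu_0$. For odd links, use Lemma C.7 with angle $\alpha$ and $K_1=\lfloor(\kappa/72900)^{1/p_*}\rfloor$. For even links, use angle zero and $K_0=\lfloor(\kappa/72900)^{1/2}\rfloor$, and let $P_0$ be the identity there. The Hessian bounds, (15) and (16) remain valid.

In the first phase, the adversary defends each odd link for $K_1$ rounds as above and then embeds the following even link at once. It stores at most $2K_1$ probes. At the switch, it embeds the rest of the current pair of links.

In the second phase, it embeds each odd link at once and defends the even link. There, (16) gives $\nabla F(S_{j,k})\subset S_{j,k+1}$. The adversary keeps the domain $S_{j,k}$ for $\lfloor1/(2\rho)\rfloor$ rounds and answers probes by projection onto it. It then extends $U$ to $S_{j,k+1}$ orthogonally to these probes, of which there are at most $N/2$, and discards them. After $K_0$ such extensions it embeds the rest of the link.

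Every completed pair, apart from the one at the switch, thus costs at least
$$
K'=\min\{K_1,\ K_0\lfloor1/(2\rho)\rfloor\}\asymp\min\{\kappa^{1/p_*},\ \sqrt\kappa/\rho\}
$$
rounds. We may therefore take $J\le2R/K'+4$. If $R\le\frac15K'\log(1/\varepsilon)$, the assumed dimension again suffices, and (15) gives relative error at least $\frac14e^{-5}\varepsilon^{2/5}>\varepsilon$.

*Proof of (c).* Take $h(\phi)=\frac12|\phi-\phi^*|^2$ and $G(\phi)=\phi$, which satisfy Assumption 3.2. Answer with the value $\frac12(|\phi|^2+1)$ and the probes $\langle\phi,v\rangle$. If $R(b+1)+1<N$, there is a unit vector $\phi^*$ orthogonal to all query points, all probe directions and the output. It is consistent with every answer, and the output has relative error at least one. ∎
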